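# Optimal Gradient Estimators and the Trajectory Cost of Matching Exact Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient estimators are judged in experiments by the return they reach, but in theory mostly by a gradient norm. We ask which estimator is best and what a given return costs. We assume bounded returns and log-policies with bounded first and second derivatives, and we count trajectories in the worst case. First, consider parameter paths with bounded total squared movement. For every prescribed bound on the second-moment matrix of the gradient errors across time, we determine the trajectory cost up to absolute multiplicative and additive constants. One recursive estimator with a momentum schedule attains all these costs. Second, for a logarithmic factor plus a constant number of trajectories per step, we make the errors Gaussian and independent of the environment, up to a small total variation distance. Third, we price the return of $T$ exact gradient steps, taken with the standard step size and perturbed by Gaussian noise of scale $s$ and correlation time $1/\alpha$. For small noise, and with $T$ and the dimension at least polylogarithmic, matching that return takes $\tilde\Theta((\alpha T+1/\alpha)/s^2)$ trajectories. Without noise it takes $\exp(\Theta(\sqrt T))$ in dimensions between $\sqrt T$ and $e^{\sqrt T}$.

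## 1 Introduction

In reinforcement learning, a policy gradient (PG) method adjusts the parameter $\theta\in\mathbb R^d$ of a stochastic policy so as to increase the expected return

$$J(\theta)=\mathbb E_{\tau\sim\pi_\theta}R(\tau). \tag{1}$$

Here $\tau$ is a trajectory of states, actions and rewards. Write $\pi_\theta(\tau)$ for the product of the action probabilities along $\tau$. With a constant baseline,

$$\nabla J(\theta)=\mathbb E_{\tau\sim\pi_\theta}\,\hat g_\tau(\theta),\qquad \hat g_\tau(\theta)=\big(R(\tau)-\tfrac12\big)\nabla\log\pi_\theta(\tau). \tag{2}$$

The simplest estimator averages $N$ fresh trajectories:

$$g=\frac1N\sum_{i=1}^N\hat g_{\tau_i}(\theta). \tag{3}$$

Many recursive estimators reduce its variance. Mehillaj, Kopylov, Mandula and Gasser [1] combine two of them, random restarts and momentum, into PAGESTORM-PG. They observe that it reaches high returns sooner than the baselines, and they ask for lower bounds. This raises two questions that stationarity rates do not answer. Can a cleverer combination of estimators keep improving on its parts? And how many trajectories does it take to reach the return that exact gradients would reach?

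We answer both in the worst case, using two estimators. PROFILE-PG meets any prescribed bound on the second moments of its errors across time, at a cost that no estimator improves by more than a constant. GAUSS-PG adds a probabilistic acceptance step, after which the whole training run has nearly the law of a run with exact gradients and Gaussian noise. We then construct environments in which even the final return of such a run cannot be had more cheaply, up to logarithms. No gradient domination condition is used.

Section 2 gives the setting, earlier work and the two estimators. Section 3 collects the resulting costs. Section 4 interprets them and states the theorems, and Section 5 concludes.

## 2 Models and Methods

We first fix the setting. Section 2.1 reviews earlier work, and Sections 2.2 and 2.3 describe the estimators.

**Assumption 2.1.** *Returns lie in $[0,1]$. For every $\tau$, the function $\log\pi_\theta(\tau)$ is twice continuously differentiable, and its gradient and Hessian have norm at most $1$ everywhere.*

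With horizon $H$ and the usual per-step derivative bounds $G_1,G_2$, the second condition holds after multiplying $\theta$ by $\max\{HG_1,\sqrt{HG_2}\}$. The assumption gives $\|\hat g_\tau\|\le\frac12$ and $\|\nabla^2J\|\le1$. It is in force throughout. We assume no bound on the variance of importance weights. The letters $c,C$ denote positive absolute constants that may change between occurrences.

At times $t=0,\dots,T-1$, with $T\ge2$, an *optimizer* chooses $\theta_t$ from the earlier estimates and its own randomness. An *estimator* then samples trajectories and returns $g_t$, with error $e_t=g_t-\nabla J(\theta_t)$. For $Q\ge1$, the run has *movement at most $Q$* if $\mathbb E\sum_{t\ge1}\|\theta_t-\theta_{t-1}\|^2\le Q$.

Let $\Sigma$ be a positive definite $T\times T$ matrix. The estimator has *error profile $\Sigma$* if

$$\mathbb E\Big\|\sum_t\lambda_te_t\Big\|^2\le\lambda^\top\Sigma\lambda\qquad\text{for all }\lambda\in\mathbb R^T. \tag{4}$$

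The diagonal of $\Sigma$ bounds the individual errors, and the other entries control how they accumulate. The cost of a profile will be

$$\Gamma=\Gamma_Q(\Sigma)=\max\Big\{\mu^\top\Sigma^{-1}\mu:\ \max_t|\mu_t|\le1,\ \sum_{t\ge1}(\mu_t-\mu_{t-1})^2\le Q\Big\}. \tag{5}$$

### 2.1 Related Work

Four lines of work are closest to ours.

1. **Monte Carlo estimators:** REINFORCE [2] and GPOMDP [3] use fresh trajectories at every step. They reach gradient norm $\epsilon$ with $O(\epsilon^{-4})$ trajectories. In one-step environments with baseline $\frac12$, both equal Equation (3).

2. **Recursive estimators:** SVRPG [4] corrects an old estimate with importance weights. SRVR-PG [5], STORM-PG [6] and PAGE-PG [7] attain $O(\epsilon^{-3})$. The last two adapt STORM [8] and PAGE [9], and [1] mixes them. Luo et al. [10] analyze momentum and restarts in one recursion. DEF-PG [11] removes the assumption on importance weights.

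3. **Lower bounds:** Arjevani et al. [12] bound the cost of stationarity with stochastic oracles. Paczolay et al. [11] carry this to a black-box policy model that hides states and actions. Cesani et al. [13] bound the cost of global near-optimality. These works do not price error profiles or the return of a gradient run.

4. **Exact and sampled gradients:** Mei et al. [14] show that sampling can reverse the ranking of policy updates. Abbe et al. [15] show that the power of gradient descent in supervised learning depends on the precision of the gradients.

We borrow two tools. Our rounding of a semidefinite program follows the idea of Nesterov [16], and Juditsky and Nemirovski [17] use related relaxations to show that linear estimators are nearly optimal. Our acceptance step uses a known Poisson product identity [18, 19], which Chen et al. [20] apply to high-accuracy sampling with stochastic gradients. We claim no novelty for that step (Lemma 4.2), which by itself handles independent Gaussian noise.

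### 2.2 PROFILE-PG

The estimator uses momentum weights $\alpha_t\in[0,1]$, with $\alpha_0=1$, and precisions $p_t>0$. Lemma 4.1 computes them from $\Sigma$ and $Q$. Weights in $\{0,1\}$ give restarts, as in PAGE-PG. A constant weight gives the recursion of STORM-PG.

Put $\ell_0=0$ and $\ell_t=\min\{1,\|\theta_t-\theta_{t-1}\|\}$. Let $X_0=\hat g_\tau(\theta_0)$ with $\tau\sim\pi_{\theta_0}$. If step $t\ge1$ has length at most $1$, let

$$X_t=\hat g_\tau(\theta_t)-(1-\alpha_t)\frac{\pi_{\theta_{t-1}}(\tau)}{\pi_{\theta_t}(\tau)}\,\hat g_\tau(\theta_{t-1}),\qquad\tau\sim\pi_{\theta_t}.$$

For a longer step, drop the importance weight and evaluate the second term on a separate trajectory from $\pi_{\theta_{t-1}}$. Given the past,

$$\mathbb EX_t=\nabla J(\theta_t)-(1-\alpha_t)\nabla J(\theta_{t-1}),\qquad\|X_t\|\le\alpha_t+3\ell_t, \tag{6}$$

where the second term of the mean is absent at $t=0$. For short steps, the norm bound holds because $\theta\mapsto\pi_\theta(\tau)\hat g_\tau(\theta)/\pi_{\theta_t}(\tau)$ has Jacobian of norm at most $e<3$ within distance $1$ of $\theta_t$. For long steps, $\|X_t\|\le1$.

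The mean batch size adapts to the step length:

$$B_t=p_t(\alpha_t+3\ell_t)^2.$$

---

**Algorithm 1** PROFILE-PG

**Input** schedule $(\alpha_t,p_t)$. Set $g_{-1}=0$.

**for** $t=0$ to $T-1$ **do**

1. Receive $\theta_t$. Draw $M\sim\mathrm{Poisson}(B_t)$ and independent copies $X_t^1,\dots,X_t^M$ of $X_t$.
2. Return $g_t=(1-\alpha_t)g_{t-1}+B_t^{-1}\sum_{i\le M}X_t^i$. The last term is zero if $B_t=0$.

**end for**

---

### 2.3 GAUSS-PG

Second moments do not determine which local maximum a run approaches. We therefore also control the law of the errors. In the *ideal run*, the optimizer receives $\nabla J(\theta_t)+\xi_t$, where $(\xi_t)\sim\mathcal N(0,\Sigma\otimes I_d)$ is independent of its own randomness.

GAUSS-PG replaces each batch average by a sum of accepted Gaussian proposals. Trajectories serve only to decide acceptance. Let $\mathrm{clip}$ be the projection onto $[-1,1]$, and define the symmetric matrix $P$ by

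$$\mu^\top P\mu=\sum_tp_t\big(\mu_t-(1-\alpha_t)\mu_{t-1}\big)^2,\qquad\mu_{-1}=0. \tag{7}$$

Lemma 4.1 ensures $\Sigma\succeq P^{-1}$.

---

**Algorithm 2** GAUSS-PG

**Input** $\Sigma$, schedule $(\alpha_t,p_t)$, accuracy parameter $L\ge1$. Set $\bar g_{-1}=0$ and draw $(\zeta_t)\sim\mathcal N(0,(\Sigma-P^{-1})\otimes I_d)$.

**for** $t=0$ to $T-1$ **do**

1. Receive $\theta_t$ and set $k_t=1+\lfloor LB_t\rfloor$.
2. Repeat until $k_t$ proposals are accepted: draw $Z\sim\mathcal N(0,I_d)$, $M\sim\mathrm{Poisson}(2)$ and fresh copies $X_t^1,\dots,X_t^M$, and accept $Z$ with probability
$$\prod_{i\le M}\frac{1+\mathrm{clip}\big(\sqrt{p_t/k_t}\,\langle Z,X_t^i\rangle\big)}2 .$$
3. Let $\bar X_t$ be the sum of the accepted proposals divided by $\sqrt{p_tk_t}$.
4. Set $\bar g_t=(1-\alpha_t)\bar g_{t-1}+\bar X_t$ and return $g_t=\bar g_t+\zeta_t$.

**end for**

---

## 3 Results

### The return benchmark

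Our results are theoretical. To compare returns, we use gradient ascent with step size $1$, the reciprocal of the smoothness bound:

$$\theta_{t+1}=\theta_t+\nabla J(\theta_t)+\xi_t,\qquad\theta_0=0. \tag{8}$$

The noise is centered Gaussian with

$$\mathrm{Cov}(\xi_t,\xi_{t'})=s^2(1-\alpha)^{|t-t'|}I_d,\qquad dTs^2\le1. \tag{9}$$

Thus $\alpha=1$ gives independent noise, $\alpha=0$ gives a fixed random tilt, and $s=0$ gives exact PG. The bound on $s$ preserves the usual $O(1/T)$ rate for the average squared gradient norm.

Let $n^\star$ be the least $n$ with the following property. For every policy class on $\mathbb R^d$, some learner uses at most $n$ trajectories and outputs $\hat\theta$ with

$$\mathbb EJ(\hat\theta)\ge\mathbb EJ(\theta_T)-\tfrac1{20} \tag{10}$$

in every environment. The learner knows the policy class and sees complete trajectories. It may choose arbitrary actions and has unlimited computation.

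| Run whose return is to be matched | Trajectories |
|---|---|
| Independent noise, $\alpha=1$ | $\tilde\Theta(T/s^2)$ |
| Correlated noise | $\tilde\Theta((\alpha T+1/\alpha)/s^2)$ |
| Cheapest correlation, $\alpha=T^{-1/2}$ | $\tilde\Theta(\sqrt T/s^2)$ |
| Exact PG or a fixed tilt, $\sqrt T\le d\le e^{\sqrt T}$ | $\exp(\Theta(\sqrt T))$ |
| Estimator (3) with $N\ge T$ | $\tilde\Theta(NT)$ |

Table 1: Worst-case costs, in the parameter ranges of Theorems 4.5 and 4.6.

### Comparison of different algorithms

Take $T\approx\epsilon^{-2}$. For the profile $\Sigma_{tt'}=T^{-1}(1-T^{-1/2})^{|t-t'|}$, gradient ascent with PROFILE-PG recovers the known $O(\epsilon^{-3})$ stationarity rate in every dimension. This follows from Equations (12) and (13) in the appendix.

With $s^2=1/(dT)$, the first and third rows of Table 1 become $\tilde\Theta(d\epsilon^{-4})$ and $\tilde\Theta(d\epsilon^{-3})$. The familiar exponents $4$ and $3$ are therefore both optimal, for two different returns.

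One could instead add independent Gaussian noise to Estimator (3) and bound the Kullback–Leibler divergence from the ideal run. For total variation distance $\delta$, that argument asks for order $T^2/(s^2\delta^2)$ trajectories. GAUSS-PG needs $\tilde O(T/s^2)$, with logarithmic dependence on $1/\delta$.

## 4 Discussion

Equation (5) describes the signals that an environment can hide from an estimator. A gradient is bounded, and it changes only as fast as the policy moves. If a profile makes such a signal detectable, the estimator must have collected enough trajectories to detect it. Theorem 4.3 shows that this is the only obstruction.

In particular, suppose an estimator guarantees a profile with $n\ge1$ expected trajectories, for all policy classes, environments and paths of movement at most $Q$. Then PROFILE-PG guarantees that profile with $O(n)$. The competitor may be biased or nonlinear, and it may use random switching, replay or a learned model.

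Returns behave differently from gradient norms. Variance reduction lowers the cost of stationarity by a polynomial factor. By Theorem 4.6, however, no method saves a polynomial factor over large-batch GPOMDP in return across all environments. Gains on particular tasks, such as those in [1], remain possible.

### 4.1 Convergence Analysis

We state two lemmas and then the theorems. Appendix A contains the proofs. The first lemma finds an inexpensive recursion for any profile.

**Lemma 4.1.** *For every $\Sigma\succ0$ and $Q\ge1$, a semidefinite program yields a schedule $(\alpha_t,p_t)$ such that $P\succeq\Sigma^{-1}$ and, for all $\ell_t\in[0,1]$,*

$$\sum_tp_t(\alpha_t+3\ell_t)^2\le400\,\Gamma\Big(1+\frac1Q\sum_t\ell_t^2\Big). \tag{11}$$

The second lemma controls the acceptance step.

**Lemma 4.2.** *In Algorithm 2, given the past, the law of $\bar X_t$ is within total variation distance $11k_te^{-L/4}$ of $\mathcal N(\mathbb EX_t,I_d/p_t)$. Producing it takes at most $15k_t$ copies of $X_t$ in expectation.*

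**Theorem 4.3 (Optimal estimator).** *Let $\Sigma\succ0$ and $Q\ge1$.*

*(a) PROFILE-PG has error profile $\Sigma$ for every policy class, environment and optimizer. If the run has movement at most $Q$, it uses at most $1600\,\Gamma$ trajectories in expectation.*

*(b) Suppose $\Gamma\ge4096$. There are a one-parameter policy with two actions, a deterministic path of movement at most $Q$, and two one-step environments with the following property. Every estimator with profile $\Sigma$ in both environments uses at least $\Gamma/8192$ trajectories in expectation in one of them.*

**Theorem 4.4 (Gaussian errors).** *Let $\delta\in(0,1)$ and $L=8\log(3\cdot10^4\,T^2(1+\Gamma)/\delta)$. For every policy class, environment and optimizer, the sequence $(\theta_t,g_t)_{t<T}$ under GAUSS-PG is within total variation distance $\delta$ of the ideal run. If the ideal run has movement at most $Q$, GAUSS-PG uses at most $C(T+L\Gamma)$ trajectories in expectation.*

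Any event that is likely for the ideal run is thus likely for the sampled run, with a loss of at most $\delta$ in probability. Examples are escaping a saddle point or entering a particular basin.

**Theorem 4.5 (Cost of a return).** *Assume (9). For $s>0$ and $0<\alpha\le1$, put $\Lambda=\log(T/(\alpha s))$.*

*(a) For all such $s$ and $\alpha$,*
$$n^\star\le C\Lambda\,\frac{\alpha T+1/\alpha}{s^2}.$$

*(b) Suppose also that $d\ge C\Lambda$ and $T\ge C\Lambda^4$, and that either $\alpha\le T^{-1/2}$ or $Ts^2\le\alpha$. Then*
$$n^\star\ge\frac c{\Lambda^4}\,\frac{\alpha T+1/\alpha}{s^2}.$$

*(c) If instead $\alpha=0$, $0\le s\le1/T$, $T\ge C$ and $d\ge\sqrt T$, then*
$$e^{c\sqrt T}\le n^\star\le d\,e^{C\sqrt T}.$$

The last condition in (b) always holds for $\alpha=1$. It holds for every $\alpha$ when $s\le T^{-3/4}$.

**Theorem 4.6 (The return of GPOMDP).** *Let $N\ge T\ge C\log^4(NT)$. Let $\theta_T$ result from $T$ ascent steps of size $1$ from $\theta_0=0$ with Estimator (3). There is a policy class with $O(\log(NT))$ parameters for which every learner satisfying (10) in all environments needs at least $cNT/\log^4(NT)$ trajectories.*

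All the lower bounds use one state, one step and finitely many actions.

## 5 Summary

For bounded returns and bounded log-policy derivatives, we determined the worst-case cost of every error profile along paths of bounded movement. A momentum recursion with random batch sizes attains it, and an acceptance step makes the errors nearly Gaussian. In the stated parameter ranges, this gives the cost of matching the return of perturbed exact PG. Without the perturbation, that cost is exponential in $\sqrt T$.

Our normalization absorbs the horizon, so we make no claim about sharp horizon dependence. The return bounds concern a fixed initial parameter and step size, and their hard policies are specially constructed. It remains open whether standard neural softmax policies are as hard. The cost of a return in the range $T^{-1/2}<\alpha<Ts^2$ is also open.

## A Convergence proofs

### Proof of Lemma 4.1

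Let $(D\mu)_t=\mu_t-\mu_{t-1}$ for $t\ge1$. Consider

$$S=\max\{\operatorname{tr}(\Sigma^{-1}X):X\succeq0,\ X_{tt}\le1,\ \operatorname{tr}(D^\top DX)\le Q\}.$$

The feasible set is compact, and a small multiple of $I$ is strictly feasible. Duality therefore gives $w_t\ge0$ and $\nu\ge0$ with

$$P:=\operatorname{diag}(w)+\nu D^\top D\succeq\Sigma^{-1},\qquad\sum_tw_t+\nu Q=S.$$

*Rounding.* Let $X$ be optimal and put $\sigma_t=\sqrt{X_{tt}}$. Take independent $Y\sim\mathcal N(0,X)$ and $Z\sim\mathcal N(0,1)$, and set

$$U_t=Y_t/\sqrt2+Z\sqrt{1-\sigma_t^2/2}.$$

The covariance $K$ of $U$ has unit diagonal, and $K\succeq X/2$. The map $\sigma\mapsto\sqrt{1-\sigma^2/2}$ is $2^{-1/2}$-Lipschitz on $[0,1]$, and $(\sigma_t-\sigma_{t-1})^2\le\mathbb E(Y_t-Y_{t-1})^2$. Hence $\mathbb E\|DU\|^2\le Q$.

Put $\mu_t=\sin U_t$. Then $|\mu_t|\le1$, $\mathbb E\|D\mu\|^2\le Q$, and

$$\mathbb E\mu_t\mu_{t'}=\tfrac12\mathbb E\big[\cos(U_t-U_{t'})-\cos(U_t+U_{t'})\big]=e^{-1}\sinh K_{tt'}.$$

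Entrywise powers of $K$ are positive semidefinite. The power series of $\sinh$ thus gives $\mathbb E\mu\mu^\top\succeq X/(2e)$. Scaling $\mu$ into the feasible set of (5) gives $\mu^\top\Sigma^{-1}\mu\le\Gamma(1+\|D\mu\|^2/Q)$. Taking expectations, we obtain $S\le4e\Gamma<11\Gamma$.

*Factoring.* Set $\tilde w_{T-1}=w_{T-1}$. For $t=T-1,\dots,1$, define

$$p_t=\tilde w_t+\nu,\qquad\alpha_t=\tilde w_t/p_t,\qquad\tilde w_{t-1}=w_{t-1}+\nu\alpha_t.$$

Finally set $p_0=\tilde w_0$ and $\alpha_0=1$. Repeated use of

$$\tilde w_t\mu_t^2+\nu(\mu_t-\mu_{t-1})^2=p_t\big(\mu_t-(1-\alpha_t)\mu_{t-1}\big)^2+\nu\alpha_t\mu_{t-1}^2$$

proves (7). All $p_t$ are positive because $P\succ0$, and $p_t\le w_t+2\nu$. Evaluating (7) at the all-ones vector gives $\sum p_t\alpha_t^2=\sum w_t$. Therefore

$$\sum_tp_t(\alpha_t+3\ell_t)^2\le2\sum_tp_t\alpha_t^2+18\sum_tp_t\ell_t^2\le20\sum_tw_t+36\nu\sum_t\ell_t^2.$$

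Together with $\sum w_t+\nu Q<11\Gamma$, this proves (11). □

### Proof of Lemma 4.2

Put $Y=\sqrt{p_t/k_t}\,X_t$, so that $\|Y\|^2\le1/L$. Define

$$f(z)=\mathbb E\,\mathrm{clip}\langle z,Y\rangle,\qquad f_0(z)=\langle z,\mathbb EY\rangle.$$

By the Poisson generating function, a proposal $z$ is accepted with probability $e^{f(z)-1}\ge e^{-2}$. Wald's identity bounds the expected number of copies per accepted proposal by $2e^2<15$.

Relative to the standard Gaussian, an accepted proposal has density proportional to $e^f$. The law $\mathcal N(\mathbb EY,I_d)$ has density proportional to $e^{f_0}$. Jensen's inequality and the Gaussian tail bound give

$$\mathbb E(f-f_0)^2\le\mathbb E(|\langle Z,Y\rangle|-1)_+^2\le\int_0^\infty4u\,e^{-L(1+u)^2/2}\,du\le4e^{-L/2}.$$

Also $|e^f-e^{f_0}|\le|f-f_0|(e+e^{f_0})$ and $\mathbb Ee^{2f_0}\le e^2$. By Cauchy–Schwarz, the total variation distance between the two laws is at most

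$$\frac{\mathbb E|e^f-e^{f_0}|}{\mathbb Ee^{f_0}}\le4e\cdot e^{-L/4}<11e^{-L/4}.$$

The $k_t$ accepted proposals are independent. If each had law $\mathcal N(\mathbb EY,I_d)$, then $\bar X_t$ would have law $\mathcal N(\mathbb EX_t,I_d/p_t)$. Summing the distances proves the lemma. □

### Proof of Theorem 4.3

*(a)* Define $(A\mu)_t=\mu_t-(1-\alpha_t)\mu_{t-1}$, so that $P=A^\top\operatorname{diag}(p)A$. By (6), the vectors $\varepsilon_t=e_t-(1-\alpha_t)e_{t-1}$ are martingale differences. The variance formula for Poisson sums gives $\mathbb E\|\varepsilon_t\|^2\le1/p_t$. Hence

$$\big(\mathbb E\langle e_t,e_{t'}\rangle\big)_{t,t'}\preceq A^{-1}\operatorname{diag}(p)^{-1}A^{-\top}=P^{-1}\preceq\Sigma.$$

Each copy of $X_t$ takes at most two trajectories, so (11) gives the cost.

*(b)* Let $\mu$ attain (5). Use actions $a=\pm1$ with $\pi_\theta(a)=\frac12+\frac a8\sin\theta$, which satisfies Assumption 2.1. The reward is Bernoulli with mean $\frac12+\gamma a$, where $\gamma=0$ or $\gamma=32/\sqrt\Gamma$. The path $\theta_t=\arccos(\mu_t/2)$ has movement at most $Q$, and $J'(\theta_t)=\gamma\mu_t/8$.

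Take $\lambda=\Sigma^{-1}\mu$. Then $\sum\lambda_tJ'(\theta_t)$ equals $0$ in the first environment and $4\sqrt\Gamma$ in the second. By (4), $\sum\lambda_tg_t$ estimates this number with mean squared error at most $\Gamma$. Thresholding at $2\sqrt\Gamma$ identifies the environment with error probability at most $1/4$ in each case. By Pinsker's inequality, the Kullback–Leibler divergence of the second interaction from the first is at least $1/2$.

Each trajectory contributes at most $4\gamma^2$ to this divergence, whichever action is played. By the chain rule, the expected number of trajectories in the second environment is at least $1/(8\gamma^2)=\Gamma/8192$. □

### Proof of Theorem 4.4

Suppose first that each $\bar X_t$ has exactly the Gaussian law of Lemma 4.2. Then the variables $\varepsilon_t=\bar X_t-\mathbb EX_t$ have laws $\mathcal N(0,I_d/p_t)$. They are independent of one another, of $\zeta$, and of the optimizer's randomness. The errors are $A^{-1}\varepsilon+\zeta$, which has law $\mathcal N(0,\Sigma\otimes I_d)$. This is the ideal run.

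Couple the actual run to it, step by step. By (11), we always have $\sum k_t\le T+800LT\Gamma$. Since $Le^{-L/8}<3$, the coupling fails with probability at most

$$11(T+800LT\Gamma)e^{-L/4}\le\delta/T.$$

Because $\sum\ell_t^2\le T$, the actual run has $\mathbb E\sum\ell_t^2\le Q+1\le2Q$. Lemma 4.2 and (11) now bound the expected cost by $30\,\mathbb E\sum k_t\le C(T+L\Gamma)$. □

### Proof of the upper bounds in Theorem 4.5

Smoothness and (8) give

$$J(\theta_{t+1})\ge J(\theta_t)+\tfrac12\|\nabla J(\theta_t)\|^2-\tfrac12\|\xi_t\|^2.$$

Thus any errors with $\mathbb E\sum_{t<T}\|\xi_t\|^2\le1$ satisfy

$$\mathbb E\sum_{t<T}\|\nabla J(\theta_t)\|^2\le3,\qquad\mathbb E\sum_{t<T}\|\theta_{t+1}-\theta_t\|^2\le8. \tag{12}$$

*(a)* For the covariance (9) and any $\mu$ feasible in (5) with $Q=8$,

$$\mu^\top\Sigma^{-1}\mu=\frac{\mu_0^2}{s^2}+\sum_{t\ge1}\frac{(\mu_t-(1-\alpha)\mu_{t-1})^2}{s^2\alpha(2-\alpha)}\le17\,\frac{\alpha T+1/\alpha}{s^2}. \tag{13}$$

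The right side exceeds $T$. Run gradient ascent with GAUSS-PG and $\delta=1/100$, so that $L\le C\Lambda$. Stop and output $0$ if the cost would exceed $100$ times the bound of Theorem 4.4. The expected return falls short of the ideal one by at most $2/100$.

*(c)* Put $R_0=30\sqrt T$. By (12), $\mathbb E\|\theta_T\|^2\le8T$, so $\|\theta_T\|\le R_0$ with probability at least $0.99$. Take a $0.02$-net of this ball with at most $(1+100R_0)^d$ points.

For each net point $\theta$ and $\tau\sim\pi_0$, the variable $R(\tau)\pi_\theta(\tau)/\pi_0(\tau)$ has mean $J(\theta)$ and lies in $[0,e^{R_0}]$. By Hoeffding's inequality, $de^{C\sqrt T}$ trajectories estimate all these means within $0.01$ with probability $0.99$. Output the empirical maximizer. Since $J$ is $\frac12$-Lipschitz, the total loss is at most $0.05$. □

### The hard instance

The instance hides a key $z\in\{\pm1\}^b$. Rewards reveal the key only through a very small bias. Gradient ascent filters its noise, amplifies this bias, and ends at a policy that guesses the key.

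*Fixed ingredients.* Choose smooth functions as follows.

- $h$ is odd and nondecreasing, equals the identity on $[-1,1]$, and is constant on $[2,\infty)$.
- $\chi$ is even, takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $(-\frac12,\frac12)$. Put $\chi_+(y)=\chi(\min\{y,0\})$.
- $\psi$ is odd and nondecreasing, vanishes on $[-1,1]$, equals $1$ on some interval $[U_0,\infty)$, and has $|\psi'|,|\psi''|\le\frac12$.

We will fix a large even integer $q$ and then a small constant $a_0\le1/q$. Set $m=2q$ and $v=1/(4q)$. The free parameters are the key length $b$, a rate $\kappa\in(0,1/q]$ and a bias $\gamma\in(0,\frac12]$. Put

$$r=\min\{\kappa,a_0b^{-3/2}\},\qquad\rho=r/\kappa\le1,\qquad U=(U_0+1)\sqrt b.$$

Define $\phi(0)=0$ and $\phi'(u)=r\,h(u/\rho)\,\chi(u/(4U))$. Then $\phi'$ is odd. It equals $\kappa u$ on $[-\rho,\rho]$, is at least $r$ on $[\rho,U]$, and is nonnegative on $[0,\infty)$.

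*The filter.* Let $\mathbf e=(1,0)$. Let $\lambda_0,\dots,\lambda_{m-1}\in\mathbb R^2$ be the unit vectors at angles $2\pi j/q$ for $j=1,\dots,q$, in order, with $-\mathbf e$ listed $q+1$ times. For $t\ge m$, put $\lambda_t=(1+\kappa)^{-(t-m+1)}\mathbf e$. Then

$$\lambda_{m-1}=\mathbf e,\qquad\sum_{t\ge0}\lambda_t=\Big(\frac1\kappa-q\Big)\mathbf e,\qquad\sum_{t\ge0}\|\lambda_t\|^2\le\frac5{2\kappa}. \tag{14}$$

For $1\le t<m$, choose a scaled reflection $A_t$ with $A_t\lambda_t=\lambda_{t-1}-\lambda_t$. It is symmetric, and $\|A_t\|\le2\pi/q$. Put $A_0=0$.

*The policy.* Write $\theta=(y,x)$ with $y\in\mathbb R$, $x=(x^1,\dots,x^b)$ and $x^i\in\mathbb R^2$. Put $u^i=\langle\mathbf e,x^i\rangle$. Any further coordinates are ignored. Define

$$F=v\,h(y)+\sum_{t=1}^{m-1}\chi\Big(\frac yv-t\Big)\chi\Big(\frac{\|x\|^2}{4v^2}\Big)\sum_i\frac{\langle x^i,A_tx^i\rangle}2+\chi_+\Big(\frac yv-m\Big)\sum_i\phi(u^i),$$

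$$H_i=a_0\,\chi_+\Big(\frac yv-m\Big)h(u^i).$$

Let $\|f\|_{C^2}$ be the largest of the suprema of $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$. Let $C_0$ depend only on $h,\chi,U_0$.

- The first term of $F$ has norm at most $C_0v$.
- The summands of the second term have disjoint supports in $y$. Each equals $v^2f(y/v,x/v)$ for some $f$ with $\|f\|_{C^2}\le C_0/q$.
- The function $\sum_i\phi(u^i)$ has value and gradient at most $C_0rb^{3/2}\le C_0a_0$. Its Hessian is diagonal, with norm at most $C_0\kappa$.

After enlarging $C_0$, we get $\|F\|_{C^2}\le C_0(1/q+a_0/v^2)$ and $\|H_i\|_{C^2}\le C_0a_0/v^2$. Fix $q$ and then $a_0$ so that $\|F\|_{C^2}\le1/24$ and $\|H_i\|_{C^2}\le1/8$. Both are now absolute constants.

The policy picks one of three groups of actions, each with probability $1/3$.

1. It picks one of two actions with probabilities $\frac12\pm3F$. Their rewards are $1$ and $0$.
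2. It picks $i$ uniformly and a sign $\pm$ with probability $\frac12\pm H_i$. The reward is Bernoulli with mean $\frac12\pm\gamma z_i$.
3. It picks a guess $\hat z\in\{\pm1\}^b$ with independent entries and $\mathbb P(\hat z_i=\pm1)=\frac12\pm\frac14\psi(u^i/\sqrt b)$. The reward is $1$ if $\langle\hat z,z\rangle\ge b/4$, and $0$ otherwise.

In the first two groups, the log-probabilities have gradient at most $1/3$ and Hessian at most $4/9$ in norm. In the third, each gradient entry is at most $1/(2\sqrt b)$, and the Hessian is diagonal with entries at most $1/b$ in absolute value. Assumption 2.1 therefore holds. The policy does not depend on $z$ or $\gamma$.

Let $K_z(\theta)$ be the mean reward of a guess, and put $\beta=2a_0\gamma/(3b)$. Then

$$J=\frac13+F+\beta\,\chi_+\Big(\frac yv-m\Big)\sum_iz_ih(u^i)+\frac{K_z}3,\qquad\Big|J-\frac13-\frac{K_z}3\Big|\le\frac1{12}. \tag{15}$$

The function $K_z$ depends only on the $u^i$ and is nondecreasing in each $z_iu^i$. Its derivative in $u^i$ vanishes when $|u^i|\le1$.

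Consider (8) with any noise sequence, extended to all $t\ge0$. Write $\xi_t^i$ for its block in $x^i$, and put

$$S^i=\sum_{t\ge0}\langle\lambda_t,\xi_t^i\rangle,\qquad W_t^i=\sum_{j\ge t}(1+\kappa)^{-(j-t+1)}\langle\mathbf e,\xi_j^i\rangle.$$

Call a variable $Y$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{aY}\le e^{a^2\sigma^2/2}$ for all real $a$.

**Lemma A.1.** *There are absolute constants $C_1,c_1>0$ with the following property. Suppose $b\ge64\log T$ and $C_1(b/\kappa+b^2)\le T$. Suppose that, for all $z$ and $\gamma$, the noise coordinates, the $S^i$ and the $W_t^i$ are sub-Gaussian with parameters $s$, $\sigma_1$ and $\sigma_2$, where*

$$s\sqrt{b\log T}\le c_1/4,\qquad\max\{\sigma_1,\sigma_2\}\sqrt{\log T}\le\rho/32.$$

*Then every learner that satisfies (10) in all these environments with $n$ trajectories has*

$$n\ge c\min\Big\{e^{b/32},\ \frac1{b^2\kappa^2\sigma_1^2\log T}\Big\}. \tag{16}$$

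*Proof.* Taking $C_1$ large makes $T$ large. Choose $\gamma$ so that

$$\beta=\max\{8\kappa\sigma_1\sqrt{\log T},\ e^{-b}\}.$$

The first entry is at most $r/4$ by hypothesis. So is the second, since $r\ge a_0/T$. Hence $\beta\le r/4$, and $\gamma\le3/8$ is admissible.

Apply the sub-Gaussian tail bound, at $4\sqrt{\log T}$ times the parameter, to at most $6T^2$ variables. With probability at least $0.99$, all of the following hold:

- each of the $2b+1$ relevant coordinates of $\xi_t$ is at most $c_1/\sqrt b$ in absolute value, for $t<T$;
- $|S^i|\le\beta/(2\kappa)$ for all $i$;
- $|W_t^i|\le\rho/4$ for all $i$ and $m\le t\le T$.

Steps 1 and 2 take place on this event.

*Step 1: the first $m$ updates apply the filter.* Suppose $t<m$, $|y_t-tv|\le v/4$ and $\|x_t\|\le v$. At this point each cutoff in (15) equals $0$ or $1$ and has zero derivative, and $\nabla K_z=0$. Therefore

$$y_{t+1}=y_t+v+\xi_t^y,\qquad x_{t+1}^i=(I+A_t)x_t^i+\xi_t^i.$$

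Up to time $m$, these recursions give $|y_t-tv|\le mc_1$ and $\|x_t\|\le\sqrt2\,me^{4\pi}c_1$. For small $c_1$, the assumed bounds thus hold through time $m$ by induction. For $1\le t<m$, symmetry of $A_t$ gives

$$\langle\lambda_t,x_{t+1}^i\rangle=\langle\lambda_{t-1},x_t^i\rangle+\langle\lambda_t,\xi_t^i\rangle.$$

Since $x_1^i=\xi_0^i$, we conclude that $u_m^i+W_m^i=S^i$.

When $y_t\ge(m-\frac14)v$, the second term of $F$ vanishes, the gate $\chi_+$ equals $1$, and $y_{t+1}=y_t+vh'(y_t)+\xi_t^y$. This update increases $y_t$ if $y_t\le1$, and leaves it above $1-c_1$ otherwise. Because $mv=\frac12$, the condition persists for all $t\ge m$.

*Step 2: the remaining updates amplify the key.* Fix $i$ and drop its superscript. For $t\ge m$, define

$$V_t=z_i(u_t+W_t)+\beta/\kappa.$$

Then $V_m\ge\beta/(2\kappa)$. The identity $(1+\kappa)W_t=\langle\mathbf e,\xi_t\rangle+W_{t+1}$ and the monotonicity of $K_z$ give

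$$V_{t+1}\ge V_t+\phi'(z_iu_t)+\beta h'(u_t)+\kappa z_iW_t.$$

If $V_t>0$, then $z_iu_t>-\rho/2$, and there are three cases.

- If $z_iu_t\le\rho$, then $V_{t+1}\ge(1+\kappa)V_t$.
- If $\rho<z_iu_t\le U$, then $V_{t+1}\ge V_t+r/2$.
- If $z_iu_t>U$, then $V_{t+1}\ge V_t-r/4\ge U-\frac12$.

Thus $V_t$ stays positive, and

$$V_{t+1}\ge\min\big\{V_t+\min\{\kappa V_t,r/2\},\ U-\tfrac12\big\}.$$

It follows that $V_t\ge U-\frac12$ from time $m+2+(2/\kappa)\log(r/\beta)+2U/r$ onward. This time is at most $C_1(b/\kappa+b^2)\le T$. Hence $z_iu_T^i\ge U-1\ge U_0\sqrt b$ for every $i$.

Each entry of a guess at $\theta_T$ is now correct with probability $3/4$. Hoeffding's inequality gives $K_z(\theta_T)\ge1-e^{-b/32}$. Therefore $\mathbb EK_z(\theta_T)\ge0.98$ for every key.

*Step 3: few trajectories do not reveal the key.* Give the learner one extra play, a guess drawn from the third group of $\pi_{\hat\theta}$. Let $E_z$ be the event that one of its at most $n+1$ guesses satisfies $\langle\hat z,z\rangle\ge b/4$. Then $\mathbb EK_z(\hat\theta)\le\mathbb P(E_z)$.

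Replacing every guess reward by $0$ leaves $\mathbb P(E_z)$ unchanged, because the two interactions agree until $E_z$ occurs. Setting $\gamma=0$ as well changes this probability by at most $\gamma\sqrt{2n}$, by the chain rule and Pinsker's inequality. The resulting interaction does not depend on $z$. For a uniform key, each of its guesses succeeds with probability at most $e^{-b/32}$. Some key therefore satisfies

$$\mathbb EK_z(\hat\theta)\le(n+1)e^{-b/32}+\gamma\sqrt{2n}.$$

If $n\le c\min\{e^{b/32},\gamma^{-2}\}$, the right side is at most $0.2$. By (15), the learner then falls short in return by at least $0.78/3-1/6>1/20$. Substituting $\gamma=3b\beta/(2a_0)$ and using $e^{2b}/b^2\ge e^{b/32}$ proves (16). □

### Proof of the lower bounds in Theorem 4.5

Extend the stationary Gaussian process (9) to all $t\ge0$. The instance uses $2b+1$ coordinates. We make two choices of $\kappa$.

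*Fast amplification.* Take $\kappa=1/q$, so that $\rho=qa_0b^{-3/2}$. By (14), the $\lambda_t$ sum to zero, and hence

$$S^i=\sum_t\langle\lambda_t,\xi_t^i-\xi_0^i\rangle.$$

Each coordinate of $\xi_t-\xi_0$ has variance at most $2s^2\alpha t$, and $\sum_t\|\lambda_t\|\sqrt t\le C$. We may therefore take $\sigma_1=Cs\sqrt\alpha$ and $\sigma_2=qs$. Lemma A.1 applies whenever

$$64\log T\le b\le c\sqrt T,\qquad s^2b^3\log T\le c. \tag{17}$$

For part (c), take $b=\lfloor c\sqrt T\rfloor$. Condition (17) holds for large $T$ because $s\le1/T$. Since $\sigma_1=0$, Equation (16) gives $n^\star\ge e^{c\sqrt T}$.

For part (b), take $b=\lceil64\Lambda\rceil$. Condition (17) follows from $s^2\le1/T$ and $T\ge C\Lambda^4$. Moreover, $e^{b/32}\ge T^2/(\alpha s)^2$. Equation (16) gives

$$n^\star\ge\frac c{\Lambda^3\alpha s^2}. \tag{18}$$

This proves (b) when $\alpha\le T^{-1/2}$, since then $\alpha T\le1/\alpha$.

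*Slow amplification.* Suppose $Ts^2\le\alpha$. Keep $b=\lceil64\Lambda\rceil$ and take $\kappa=C_2b/T$ for a large constant $C_2\ge2C_1$. Because $T\ge C\Lambda^4$, we have $\kappa\le a_0b^{-3/2}$, so $\rho=1$. We also have $C_1(b/\kappa+b^2)\le T$.

The covariance (9) has operator norm at most $2s^2/\alpha$. By (14), we may take

$$\sigma_1^2=\sigma_2^2=\frac{5s^2}{\alpha\kappa}\le\frac5{C_2b}.$$

Since $b\ge64\log T$ and $s^2\le1/T$, the remaining hypotheses of Lemma A.1 hold. It gives

$$n^\star\ge\frac{c\,\alpha T}{\Lambda^4s^2}. \tag{19}$$

Combining (18) and (19) proves (b). □

### Proof of Theorem 4.6

Let $\xi_t$ be the error of Estimator (3) for $t<T$, and put $\xi_t=0$ afterward. Since $\|\hat g_\tau\|\le\frac12$, Hoeffding's lemma applies conditionally to each sampled trajectory. For any deterministic vectors $\lambda'_t$, it shows that $\sum_t\langle\lambda'_t,\xi_t\rangle$ is sub-Gaussian with squared parameter $\sum_t\|\lambda'_t\|^2/N$, in every environment.

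These are the bounds used for slow amplification, with $\alpha=1$ and $s^2=1/N\le1/T$. Apply Lemma A.1 with $b=\lceil64\log(NT)\rceil$, $\kappa=C_2b/T$ and $\sigma_1^2=\sigma_2^2=5/(N\kappa)$. Equation (16) gives $n\ge cNT/\log^4(NT)$. □
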